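# Nearly Optimal Convex Black-Box Optimization under Relative Noise via Stein's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex loss on $\mathbb R^d$ from independent, unbiased zeroth-order (ZO) queries whose standard deviation is at most $\sigma\ge1$ times the optimality gap. The optimal value is unknown. We show that Stein's gradient and Hessian estimators, applied to a bounded transform of the loss, give linear convergence without smoothness or strong convexity. Given a ball containing a minimizer and a bound on the gap over that ball, our method reduces the bound by a factor $\delta$, with probability $9/10$, using $O(\sigma^2d^3\log^2 d\,\log(1/\delta))$ queries, provided $\log(1/\delta)$ is at most polynomial in $d$. For large $d$ and small $\delta$, we prove that every algorithm needs $\Omega(\sigma^2d^3\log(1+1/(d\delta^2)))$ queries on Lipschitz convex losses. Together with a first-order scheme for low accuracy, this determines the minimax query complexity of the Lipschitz class in this range within a factor $O(\log^3d)$.

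**Keywords:** stochastic optimization; Stein's identity; multiplicative noise; query complexity

## 1 Introduction

Stochastic approximation (SA) with ZO queries seeks a minimizer $\theta^*$ of
$$f(\theta)=\mathbb E_\omega F(\theta,\omega),\qquad\theta\in\mathbb R^d,\tag{1}$$
from values $F(\theta,\omega)$, each with a fresh $\omega$. We take $f$ convex, write $f^*=f(\theta^*)$, and call $f(\theta)-f^*$ the *gap*. We study *relative noise*:
$$\operatorname{Var}F(\theta,\omega)\le\sigma^2[f(\theta)-f^*]^2.\tag{2}$$
The optimizer knows $\sigma\ge1$ but not $f^*$.

### 1.1 What Can Second-Order SA Achieve Globally?

Second-order SA (Spall, 2000; Zhu, 2021) estimates curvature in order to become insensitive to scaling and conditioning. Those analyses are asymptotic and assume a smooth loss and stable iterates. They do not say how many queries are spent before the curvature estimate becomes useful.

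Under (2), this cost governs the problem. The noise shrinks with the gap, so linear convergence is conceivable. But the level sets of a convex loss can change shape at every scale and must be learned repeatedly. We show that at high accuracy each halving of the gap costs $\sigma^2d^3$ queries, up to logarithmic factors, and that Stein's estimators attain this cost.

### 1.2 Perspectives on the Noise

**Data streams.** In realizable regression with a fresh centered Gaussian feature vector $x$ per query, the observed loss is $|x^T(\theta-\theta^*)|$ or its square. Both satisfy (2) with $\sigma^2=2$, whatever the covariance of $x$.

**A noise floor.** Our upper bounds allow variance $\sigma^2[f(\theta)-f^*+\varepsilon]^2$, where $\varepsilon$ is the target gap. Variance bounded by $\sigma_0^2$ is covered by taking $\sigma=\max\{1,\sigma_0/\varepsilon\}$. We do not claim optimality for that special case.

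### 1.3 Prior Work on Convex Optimization Using ZO Queries

Nemirovski and Yudin (1983) established the complexity of convex optimization with exact subgradients. With exact function values, $\widetilde O(d^2)$ queries suffice (Lee, Sidford and Vempala, 2018), and deterministic methods need nearly that many (Kerger, 2026).

With additive noise, a line of work including Agarwal et al. (2013) and Bubeck, Eldan and Lee (2021) led to Newton-type methods with leading cost $\widetilde O(d^3/\delta^2)$ (Lattimore and György, 2023; Fokkema et al., 2024). Rajaraman and Han (2026) proved the lower bound $\Omega(\min\{d^{5/2}/\delta^2,d^2/\delta^4\})$. These upper bounds do not give linear convergence under (2), and the lower bound does not apply to it.

Multiplicative noise has been analyzed for spherical losses (Jebalia, Auger and Hansen, 2011) and smooth losses (Chen and Wild, 2015). We know of no published matching bounds for general convex losses.

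**Borrowed ideas.** Our recursion has the form of the exponential natural evolution strategy (Glasmachers et al., 2010). Updating the covariance more slowly than the mean, and tracking a Mahalanobis distance against a log-determinant, follow Lattimore and György (2023). The final volume count is that of the ellipsoid method.

The lower bound adapts the hidden linear map and the Fisher-information approach of Rajaraman and Han (2026). Their argument uses a bound on the information in each query. Relative noise admits no such bound, and we replace it with a self-bounding inequality.

### 1.4 Overview and Contribution

Sect. 2 describes the method, Sect. 3 states the theory, and Sect. 4 concludes. Proofs are in Appendix A. Let $\delta$ be the target gap divided by the initial gap bound, and suppose $\log(1/\delta)$ is at most polynomial in $d$.

1. Every convex loss can be minimized with $O(\sigma^2d^3\log^2d\,\log(1/\delta))$ queries, starting from a ball that contains a minimizer (Theorem 1). Only two noise moments are used.
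2. For Lipschitz convex losses, $O(\sigma^2d^2/\delta^2)$ queries also suffice (Theorem 2).
3. For large $d$ and small $\delta$, the better of these bounds is optimal on the Lipschitz class within $O(\log^3d)$, and within a constant when $\delta\ge d^{-1/2}$ (Theorem 3).

## 2 Motivation, Description, and Implementation

### 2.1 Stein's Identity for a Transformed Loss

We use the following form of Gaussian integration by parts.

**Proposition 1 (Stein's identity).** Let $u\sim N(0,I)$. Let $\Psi$ be bounded and locally Lipschitz, with $\mathbb E[(1+\|u\|)\|\nabla\Psi(u)\|]<\infty$. Then
$$\mathbb E[u\Psi(u)]=\mathbb E\nabla\Psi(u),\qquad \mathbb E[(uu^T-I)\Psi(u)]=\mathbb E[\nabla\Psi(u)u^T].$$

Zhu (2021) multiplies $u$ and $uu^T-I$ by noisy loss values. For a general convex loss, a steep wall in the Gaussian tail can make these products arbitrarily noisy. We therefore pass the loss through
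$$h(y)=\frac{y^2}{1+y^2},\qquad y>0.$$
This destroys convexity but preserves the convex level sets, which turns out to be enough.

### 2.2 Algorithmic Form

The proofs fix absolute constants in this order: $C_0$ large, $\eta$ small, $d_0$ large. For $d\ge d_0$ put
$$D=\frac{1600\,d\log d}{\eta^2},\quad a=\frac{\eta^3}{d},\quad M=\frac{\sqrt{Dd}}{\eta},\quad J=\lceil\log_4M\rceil,\quad K=\left\lceil\frac{C_0Dd}{a}\right\rceil.$$
In particular, $K=O(d^3\log d)$.

**Baseline.** The method keeps a level $G>\varepsilon$ and an *incumbent* point with gap at most $G$. Estimate the incumbent's loss within $G/2$ and subtract $5G/2$ to obtain $b$. With $\varphi=f-b$,
$$G\le f^*-b\le3G,\qquad\operatorname{Var}F(\theta,\omega)\le\sigma^2\varphi(\theta)^2.\tag{3}$$

**Rough estimates.** A *rough estimate* $\hat\varphi(\theta)$ is a median-of-means estimate within 1% of $\varphi(\theta)$. With failure probability $p$, a rough estimate or a baseline costs $O(\sigma^2\log(1/p))$ queries. By (3), we have the following *selection rule*: if one of several points has gap at most $G/4$, the point with the smallest rough estimate has gap at most $G/2$.

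**Weight.** At a state $(\theta,A)$, draw $u'\sim N(0,I)$ and set
$$\tau=\max\{\hat\varphi(\theta),\hat\varphi(\theta+Au')\}.$$
Then draw an independent $u\sim N(0,I)$. Write $y=\varphi(\theta+Au)/\tau$ and $\hat y=\hat\varphi(\theta+Au)/\tau$. Form independent unbiased estimates $y_1,\dots,y_J$ of $y$, each by averaging $\lceil100\sigma^2\rceil$ fresh queries. Set
$$\widetilde Y=\sum_{j=0}^J\frac{h^{(j)}(\hat y)}{j!}\prod_{i=1}^j(y_i-\hat y),\qquad Y=\widetilde Y\,\mathbb I\{|\widetilde Y|\le M,\ \|u\|^2\le2d\}.\tag{4}$$

**Recursion.** With $u_k,Y_k$ generated at $(\theta_k,A_k)$, the two Stein estimators update the state:
$$\theta_{k+1}=\theta_k-aA_kY_ku_k,\qquad A_{k+1}=A_k\exp\!\Big[-\frac aDY_k(u_ku_k^T-I)\Big].\tag{5}$$

### 2.3 Implementation Aspects

**Algorithm 1.** The inputs are a radius $R$, a gap bound $G_0$, and a target $\varepsilon=\delta G_0$. Put $\Lambda=\lceil\log_2(1/\delta)\rceil$. Start with $\theta=0$, $A=RI/\sqrt{Dd}$, $G=G_0$, and incumbent $0$. While $G>\varepsilon$, repeat the following *epoch*, at most $2\Lambda+\lceil\log(1/\eta)\rceil$ times.

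1. Compute a baseline.
2. Run (5) from $(\theta,A)$ until $\det A_k\le e^{-4d}\det A$ or $k=K$.
3. If the determinant condition holds (*contraction*), replace $(\theta,A)$ by $(\theta_k,4A_k)$.
4. Otherwise (*time-out*), keep the old $(\theta,A)$. Make the point with this epoch's smallest rough estimate the incumbent, and halve $G$.

Output the incumbent.

**Arithmetic.** The exponential in (5) is a multiple of the identity plus a rank-one matrix, so an update costs $O(d^2)$ operations. No matrix inversion or positive-definite correction is needed.

**Invariance.** The method commutes with invertible affine changes of variables, provided its initial state and incumbent are transformed too.

### 2.4 Notation Conventions

We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathbb B$ for the unit ball, $\gamma$ for standard Gaussian measure, and $\Phi$ for the standard normal distribution function. The *ellipsoid* of a state is $\theta+\sqrt{Dd}\,A\mathbb B$. The letters $c,C$ denote positive absolute constants. In the proofs of the lemmas they do not depend on $C_0$ or $\eta$.

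## 3 Convergence Theory

### 3.1 Model Assumptions

**A.1 (Loss).** The loss $f:\mathbb R^d\to\mathbb R$ is convex, has a minimizer in $R\mathbb B$, and satisfies $f-f^*\le G_0$ on $R\mathbb B$.

**A.1′ (Lipschitz loss).** The loss is convex and $L$-Lipschitz on $\mathbb R^d$, with a minimizer in $R\mathbb B$. Here $G_0=LR$.

**A.2 (Queries).** Each query uses an independent sample, has mean $f(\theta)$, and has variance at most $\sigma^2[f(\theta)-f^*+\varepsilon]^2$, where $\sigma\ge1$.

**Comments on assumptions.** Under A.1′, assumption A.1 holds with $2LR$ in place of $G_0$. This affects only constants in the bounds. The parameters in the assumptions are known to the algorithm.

Lemmas 1–4 concern an epoch in which (3) holds. They analyze the process in which every rough estimate that misses its tolerance is replaced by the true value. The proof of Theorem 1 accounts for the probability that such a replacement occurs.

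### 3.2 Bias and Drift

**Lemma 1 (Bias and variance of the weight).** We have $\mathbb E[Y^2\mid u,\tau]\le2$ and
$$\big|\mathbb E[Y\mid u,\tau]-h(y)\big|\le3/M+\mathbb I\{\|u\|^2>2d\}.$$

Fix a state $(\theta,A)$. Put $q(u)=\varphi(\theta+Au)$, so that $y=q(u)/\tau$, and define
$$\Psi(u)=\mathbb E_\tau h(y),\qquad\kappa(u)=\mathbb E_\tau[yh'(y)]\in[0,1/2].$$
The analysis uses three quantities:
$$S=\mathbb E[\Psi(u)(\|u\|^2-d)],\qquad\Gamma=\mathbb E\Big[\kappa(u)\frac{f(\theta+Au)-f^*}{q(u)}\Big],$$
$$\beta=\mathbb P\{f(\theta+Au)-f^*\le G/4\}.$$
They measure the rate of volume contraction, the pull toward the minimizer, and the chance of sampling a good point.

**Lemma 2 (Drift).** Suppose $f(x)-f^*\le\eta G$, and $w=A^{-1}(x-\theta)$ satisfies $\|w\|^2\le16Dd$. Then
$$\mathbb E\Big[\Psi(u)\Big(u^Tw+\frac{(u^Tw)^2-\|w\|^2}{D}\Big)\Big]\le(1+\eta)S-\frac\Gamma2+6\eta.$$

**Lemma 3 (No stalling).** There are absolute constants $c_1,C_1>0$ such that, at every state,
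$$S+C_1(\Gamma+\beta)\ge c_1.$$

Lemma 3 takes the place of a curvature assumption. It holds however poorly the sampling covariance fits the loss.

### 3.3 Rate of Convergence

**Lemma 4 (One epoch).** Fix a point $x$ in the starting ellipsoid with gap at most $\eta G$. With probability at least $1-3e^{-d}$, both statements hold:

1. After a contraction, the new ellipsoid contains $x$.
2. After a time-out, the new incumbent has gap at most $G/2$.

**Theorem 1 (Linear convergence on all convex losses).** Assume A.1 and A.2, with $\varepsilon=\delta G_0$ and $\delta\le1/4$. Run Algorithm 1 after adding dummy coordinates, if necessary, to reach dimension at least $\max\{d_0,2\log\Lambda\}$. With probability at least $9/10$, its output has gap at most $\varepsilon$. It uses at most
$$C\sigma^2(d+\log\Lambda)^3\,\Lambda\log^2(d\Lambda)$$
queries. When $\Lambda\le d^{O(1)}$, this is $O(\sigma^2d^3\log^2d\,\log(1/\delta))$.

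**Corollary 1 (Constraints).** Let $\Theta$ be a known convex body with $r\mathbb B\subseteq\Theta\subseteq R\mathbb B$. Let $f:\Theta\to[-1,1]$ be convex, and assume A.2 on $\Theta$, with $f^*=\inf_\Theta f$ and $\varepsilon\le1/2$. A point with gap at most $5\varepsilon$ can be found with probability at least $9/10$ using only feasible queries. The bound of Theorem 1 holds with $\Lambda=O(\log(R/(r\varepsilon)))$.

**Theorem 2 (Low accuracy).** Assume A.1′ and A.2, with $\varepsilon=\delta LR$ and $\delta\le1/4$. A scheme using only Stein's gradient estimator attains gap $\varepsilon$ with probability at least $9/10$, using at most $C\sigma^2(d^2+\Lambda)/\delta^2$ queries.

### 3.4 Comparison with All Algorithms

**Theorem 3 (Lower bound).** Let $d\ge d_0$, $\sigma\ge1$, and $\delta\le1/130$. Suppose a randomized algorithm makes at most $N$ queries and attains gap $\delta LR$ with probability at least $9/10$ on every instance satisfying A.1′ and (2). Then
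$$N\ge c\,\sigma^2d^3\log\Big(1+\frac1{d\delta^2}\Big).$$
This remains true when $f^*=0$ is known.

The table gives the resulting orders for Lipschitz convex losses in the range of Theorem 3, with $\log(1/\delta)\le d^{O(1)}$.

| Oracle and bound | $\delta\ge d^{-1/2}$ | $\delta\le1/d$ |
|---|---|---|
| Exact subgradients (Nemirovski and Yudin, 1983) | $\delta^{-2}$ | $d\log(1/\delta)$ |
| Relative noise, lower bound | $\sigma^2d^2\delta^{-2}$ | $\sigma^2d^3\log(1/\delta)$ |
| Relative noise, upper bound | $\sigma^2d^2\delta^{-2}$ | $\sigma^2d^3\log^2d\,\log(1/\delta)$ |

Between the two ranges, the complexity lies between $c\sigma^2d^3$ and $C\sigma^2d^3\log^3d$.

## 4 Summary and Concluding Remarks

For Lipschitz convex losses in the range above, relative noise with $\sigma\ge1$ costs a factor $\sigma^2d^2$ over exact subgradients, up to logarithms of $d$. At high accuracy, a second-order recursion built on Stein's identity attains this cost without smoothness, strong convexity, or an assumption that its iterates are stable.

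We have not closed the logarithmic gap or determined the complexity for $\sigma\ll1$. The constants were chosen for the proofs, and we make no claim about numerical performance.

## Appendix A. Supplementary Proofs

### Proof of Lemma 1

Condition on $u,\tau,\hat y$. Since $h(y)=1-\operatorname{Re}(1+\mathrm iy)^{-1}$, we have $|h^{(j)}(\hat y)/j!|\le\hat y^{-j}$. The Taylor series at $\hat y$ converges to $h(y)$ because $|y-\hat y|\le\hat y/4$.

By (3), $\mathbb E(y_i-\hat y)^2\le\hat y^2/16$. Thus the $j$th term of (4) has $L^2$ norm at most $4^{-j}$, and its mean is the $j$th Taylor term. Hence
$$\mathbb E\widetilde Y^2\le2,\qquad|\mathbb E\widetilde Y-h(y)|\le4^{-J}\le1/M.$$
Discarding values with $|\widetilde Y|>M$ changes the mean by at most $2/M$. If $\|u\|^2>2d$, then $Y=0$ and the bias is at most one. ∎

### Proof of Lemma 2

**Integrability.** Choose orthonormal coordinates with $u^Tw=\|w\|u_1$. The function $\Psi$ is locally Lipschitz, takes values in $[0,1]$, and is a nondecreasing function of the convex function $q$. Its total variation on any line is therefore at most $2$. It follows that
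$$\mathbb E\big[\|\nabla\Psi\|\,e^{u_1^2/8+\|u\|^2/(8d)}\big]\le Cd.\tag{6}$$
To see this, bound $\|\nabla\Psi\|$ by $\sum_i|\partial_i\Psi|$ and integrate the $i$th term first in $u_i$. The Gaussian density times the exponential factor in that coordinate is at most one. The other coordinates contribute an absolute constant. In particular, Proposition 1 applies.

**Two pointwise bounds.** Almost everywhere, $\nabla\Psi=\kappa\nabla q/q$. Let $p(u)\in[0,1/2]$ be the integrand defining $\Gamma$. Convexity gives $\nabla q^T(u-w)\ge q(u)-q(w)$. Since $q\ge G$,
$$\nabla\Psi^T(u-w)\ge p(u)-\eta/2.\tag{7}$$
Convexity also gives $\nabla q^Tu\ge-q(0)$. Since $\tau\ge0.99q(0)$ and $h'(y)\le\sqrt{2yh'(y)}$,
$$\nabla\Psi^Tu\ge-\mathbb E_\tau\Big[h'(y)\frac{q(0)}\tau\Big]\ge-2\sqrt{\kappa(u)}\ge-2.\tag{8}$$

**Integration.** Put $t=u^Tw/D$. By Proposition 1, the left side of the lemma minus $(1+\eta)S$ is the mean of
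$$X=(1+t)\nabla\Psi^Tw-(1+\eta)\nabla\Psi^Tu=-(1+t)\nabla\Psi^T(u-w)-(\eta-t)\nabla\Psi^Tu.$$
Where $|t|\le\eta$, (7) and (8) give $X+p/2\le5\eta$.

Where $|t|>\eta$, we have $u_1^2>\eta^2D/(16d)=100\log d$. Also
$$|X|+p/2\le CD(1+\|\nabla\Psi\|)\,e^{u_1^2/16+\|u\|^2/(8d)}.$$
By (6), this region contributes at most $CDd\cdot d^{-100/16}\le\eta$ to $\mathbb E[X+p/2]$, for $d\ge d_0$. ∎

### Proof of Lemma 3

Put $\chi=\mathbb E\kappa(u)$. By (3), a point with gap above $G/4$ satisfies $(f-f^*)/\varphi\ge1/13$. Hence $\chi\le13\Gamma+\beta/2$, and it suffices to show $S+C\chi\ge c$. By Proposition 1 and (8),
$$S\ge\mathbb E(\nabla\Psi^Tu)_+-2\sqrt\chi.\tag{9}$$

Let $s_6\le s_7\le s_8\le s_9$ be the lower quantiles of $q(u)$ at levels $0.6,0.7,0.8,0.9$. Convexity gives $q\ge q(0)$ on a half-space through the origin, so $s_6\ge q(0)$.

**Case 1: $s_7\le8s_6$ or $s_9\le8s_8$.** Some interval $[s,8s]$ with $s\ge q(0)$ contains $q(u)$ with probability at least $0.1$. With probability at least $0.01$, it contains both $q(u)$ and $q(u')$, and then $y\in[1/9,9]$. Thus $\chi\ge c$. Since $S\ge-2$, the claim follows.

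**Case 2: $s_7>8s_6$ and $s_9>8s_8$.** Let $\xi>0$ be independent with distribution function $h$, and put $\Xi=\tau\xi$. Then $\Psi(u)=\mathbb P\{\Xi<q(u)\mid u\}$.

With probability at least $0.06$, we have $q(u')\in[s_7,s_8]$ and $\xi\in[1/2,2]$. On that event, $\Xi$ lies in $\mathcal I=(s_6,s_9)$. Define
$$\Psi_1(u)=\mathbb P\{\Xi<q(u),\ \Xi\in\mathcal I\mid u\},\qquad Q_s=\{q\le s\}.$$
The variable $\Xi$ has a bounded continuous density, and $\nabla\Psi_1=\mathbb I\{q\in\mathcal I\}\nabla\Psi$ almost everywhere. Proposition 1 gives
$$\mathbb E(\nabla\Psi^Tu)_+\ge\mathbb E[\nabla\Psi_1^Tu]=\mathbb E\Big[\mathbb I\{\Xi\in\mathcal I\}\int_{Q_\Xi}(d-\|u\|^2)\,d\gamma(u)\Big].\tag{10}$$

For $s\in\mathcal I$, write $\gamma(Q_s)=\Phi(z)\in[0.6,0.9]$. The closed convex set $Q_s$ contains $z\mathbb B$, since otherwise it would lie in a half-space of smaller measure. Thus $\lambda Q_s\supseteq Q_s+(\lambda-1)z\mathbb B$ for $\lambda\ge1$.

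Gaussian isoperimetry (Borell, 1975) states that $\gamma(Q)=\Phi(z)$ implies $\gamma(Q+t\mathbb B)\ge\Phi(z+t)$ for $t\ge0$. Hence $\gamma(\lambda Q_s)\ge\Phi(\lambda z)$, with equality at $\lambda=1$. Differentiating there,
$$\int_{Q_s}(d-\|u\|^2)\,d\gamma=\frac{d}{d\lambda}\gamma(\lambda Q_s)\Big|_{\lambda=1}\ge z\Phi'(z)\ge c.$$
Now (9) and (10) yield $S\ge c-2\sqrt\chi\ge c/2-2\chi/c$. ∎

### Proof of Lemma 4

Set $C_0=2(6+14C_1)/c_1$, and take $\eta$ small in terms of $C_0$. Define
$$w_k=A_k^{-1}(x-\theta_k),\qquad\ell_k=\log\frac{\det A_0}{\det A_k},\qquad V_k=\frac{\|w_k\|^2}{2}-(1+\eta)D\ell_k.$$
Stop the analysis when the epoch ends or $\|w_k\|^2$ first exceeds $16Dd$. Write $S_k,\Gamma_k,\beta_k$ for the quantities at state $k$, and $\mathbb E_k$ for expectation given the past.

**One step.** Drop the index $k$ and put $E=(a/D)Y(uu^T-I)$. By (4), $\|E\|\le2aMd/D\le1$. Recursion (5) gives
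$$w_+=e^E(w+aYu),\qquad D(\ell_+-\ell)=aY(\|u\|^2-d).$$
Write $u^Tw=\|w\|g$, with $g$ standard normal. Expanding $e^{2E}$, whose remainder after $I+2E$ lies between $0$ and $CE^2$, gives
$$\frac{\|w_+\|^2-\|w\|^2}{2}=aY\Big(u^Tw+\frac{(u^Tw)^2-\|w\|^2}{D}\Big)+\mathcal R,$$
$$|\mathcal R|\le C\big(a^2Y^2\|u\|^2+\|Ew\|^2\big)\le Ca^2dY^2(1+g^2).$$
Thus $\mathbb E_k|\mathcal R|\le C\eta a$.

The factors multiplying $aY$ in the two increments have $L^2$ norm at most $C\sqrt{Dd}$. Also $\mathbb P\{\|u\|^2>2d\}\le e^{-d/8}$. By Lemma 1, replacing $Y$ by $\Psi(u)$ therefore changes each expected increment by at most $C\eta a$. Lemma 2 gives
$$\mathbb E_k[V_{k+1}-V_k]\le a(C\eta-\Gamma_k/2),\qquad\mathbb E_k[D(\ell_k-\ell_{k+1})]\le a(C\eta-S_k).\tag{11}$$

**Concentration.** Let $X_k$ be either increment in (11). Since $ad|Y|\le\sqrt{Dd}$,
$$|X_k|\le Ca\sqrt{Dd}\,|Y|(1+g^2).$$
For $\lambda=\eta^2/(aDd)$, this gives $\lambda|X_k|\le C\eta(1+g^2)\le(1+g^2)/4$. Using $e^t\le1+t+t^2e^{|t|}$ and $\mathbb E_k[Y^2\mid u]\le2$,
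$$\mathbb E_ke^{\lambda X_k}\le\exp\big(\lambda\mathbb E_kX_k+C\lambda^2a^2Dd\big).$$
By the maximal inequality for nonnegative supermartingales, some partial sum of $X_k-\mathbb E_kX_k$ exceeds $Dd/2$ with probability at most
$$\exp\big(-\lambda Dd/2+C\lambda^2a^2DdK\big)\le\exp\Big[-\frac d\eta\Big(\frac12-CC_0\eta^2\Big)\Big]\le e^{-d}.$$

Exclude these two events. We have $\|w_0\|^2\le Dd$, and $C\eta aK\le Dd$ for small $\eta$. One step changes $\ell$ by at most $aMd/D\le1$, so $\ell_k\le4.5d$. Summing (11), up to and including the stopping time,
$$\|w_k\|^2+a\sum_{i<k}\Gamma_i\le14Dd,\qquad a\sum_{i<k}S_i\le6Dd.\tag{12}$$
Thus $\|w_k\|^2$ never exceeds $16Dd$. This proves the first statement.

**Time-out.** Here $k=K$. Lemma 3, (12), and the choice of $C_0$ give $\sum_{i<K}\beta_i\ge c_1K/(2C_1)$. The process
$$\mathbb I\{f(\theta_i+A_iu_i)-f^*>G/4\text{ for all }i<k\}\,\exp\Big(\sum_{i<k}\beta_i\Big)$$
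is a nonnegative supermartingale. So, outside an event of probability $e^{-c_1K/(2C_1)}\le e^{-d}$, some sampled point has gap at most $G/4$. The selection rule proves the second statement. ∎

### Proof of Theorem 1

Dummy coordinates preserve A.1 and A.2. We may therefore assume $d\ge\max\{d_0,2\log\Lambda\}$.

Let $m=O(\Lambda)$ be the cap on epochs. Give each rough estimate and baseline failure probability $1/(100m(3K+1))$. Then a step costs $O(\sigma^2\log(d\Lambda))$ queries. There are at most $mK$ steps, which gives the query bound. At a cost of $1/100$ in probability, we may replace failed estimates by exact values as long as the incumbent has gap at most $G$.

Apply Lemma 4 to $\theta^*$ in successive epochs. Except with probability $3me^{-d}$, the incumbent always has gap at most $G$. It remains to show that $\Lambda$ time-outs occur within the cap.

Consider
$$Q=\theta^*+\eta\delta(R\mathbb B-\theta^*)\subseteq R\mathbb B.$$
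This is a ball of radius $\eta\delta R$. By convexity, its points have gap at most $\eta\varepsilon\le\eta G$. By Lemma 4, any fixed point of $Q$ leaves the ellipsoid, while the incumbents are still valid, with probability at most $3me^{-d}$. By Fubini's theorem and Markov's inequality, half the volume of $Q$ is lost in this way with probability at most $6me^{-d}$.

If fewer than $\Lambda$ time-outs occur, there are more than $\Lambda+\log(1/\eta)$ contractions. Each multiplies the ellipsoid's volume by at most $(4e^{-4})^d\le8^{-d}$. The final volume is then less than half that of $Q$.

The total failure probability is thus at most $1/100+9me^{-d}\le1/10$. ∎

### Proof of Corollary 1

We use the convex extension of Fokkema et al. (2024). Put $\Theta'=(1-\varepsilon)\Theta$ and
$$\pi=\pi(\theta)=\min\{\lambda\ge1:\theta/\lambda\in\Theta'\},\qquad\tilde f(\theta)=\pi f(\theta/\pi)+\frac4\varepsilon(\pi-1).$$
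The function $\lambda f(\theta/\lambda)+4(\lambda-1)/\varepsilon$ is jointly convex on $\{\lambda\ge\pi(\theta)\}$. It increases in $\lambda$, because every subgradient $g$ at $z\in\Theta'$ satisfies $g^Tz\le2/\varepsilon$. Its partial minimum $\tilde f$ is therefore convex.

Its minimum is $\tilde f^*=\min_{\Theta'}f\le f^*+2\varepsilon$, and
$$\tilde f(\theta)-\tilde f^*\ge\pi[f(\theta/\pi)-\tilde f^*]+3(\pi-1)/\varepsilon.$$
One feasible query at $\theta/\pi$ thus estimates $\tilde f(\theta)$ without bias, with standard deviation at most $\sigma[\tilde f(\theta)-\tilde f^*+3\varepsilon]$. Apply Theorem 1 with target $3\varepsilon$ and $G_0=10R/(r\varepsilon)$, and return $\hat\theta/\pi(\hat\theta)$. ∎

### Proof of Theorem 2

Rescale so that $L=R=1$. Use the levels, baselines, and selection rule of Sect. 2.2, again replacing failed estimates by exact values.

At level $G$, start from $\theta_0=0$. At step $k$, set $c_k=\hat\varphi(\theta_k)/(100\sqrt d)$. Let $\hat g_k$ average $\lceil\sigma^2d^2\rceil$ independent copies of
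$$c_k^{-1}[F(\theta_k+c_ku,\omega)-b]\,u.$$
Given $c_k$, its mean is the gradient of $f_{c_k}=\mathbb Ef(\cdot+c_ku)$ at $\theta_k$. This gradient has norm at most one.

Since $\varphi(\theta_k+c_ku)\le c_k(102\sqrt d+\|u\|)$, each copy has second moment $O(\sigma^2d^2)$ by (3). Hence $\mathbb E_k\|\hat g_k\|^2\le C_2$ for an absolute constant $C_2$.

The function $f_{c_k}$ is convex and lies between $f$ and $f+c_k\sqrt d$. While the gap exceeds $G/4$, we have $\varphi\le13(f-f^*)$, so
$$\nabla f_{c_k}(\theta_k)^T(\theta_k-\theta^*)\ge f(\theta_k)-f^*-\hat\varphi(\theta_k)/100\ge G/5.$$
The update $\theta_{k+1}=\theta_k-G\hat g_k/(5C_2)$ then decreases the expected squared distance to $\theta^*$ by at least $G^2/(25C_2)$. The expected time to reach gap $G/4$ is therefore at most $25C_2/G^2$.

Run $\lceil1000C_2/(G\varepsilon)\rceil$ steps, apply the selection rule, and halve $G$. By Markov's inequality, the level fails with probability at most $\varepsilon/(40G)$. These probabilities sum to at most $1/20$.

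There are $O(\varepsilon^{-2})$ steps in total. Spending $O(\sigma^2\Lambda)$ queries on each rough estimate and baseline makes their total failure probability at most $1/20$. ∎

### Proof of Theorem 3

**The instances.** By scaling, take $L=5$ and $R=13$. Let $n=\lfloor d/2\rfloor$ and write $\theta=(x,y)\in\mathbb R^n\times\mathbb R^n$, ignoring any remaining coordinate. Let $W\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$ have independent $N(0,1/n)$ entries. With $\vartheta=130\delta\le1$, define
$$f(x,y)=\|y-Wx\|+\vartheta\big(1+\|x\|/2-v^Tx\big)_+.$$
The oracle multiplies $f$ by an independent gamma variable with mean $1$ and variance $\sigma^2$.

We use the bound $\mathbb P\{\|W\|>2+t\}\le e^{-nt^2/2}$ (Davidson and Szarek, 2001). It gives $\mathbb E\|W\|^2\le C$. For large $n$, with probability at least $0.99$, we have $\|W\|\le3$ and $\|v\|\in[3/4,5/4]$.

On that event, $f$ is convex and $5$-Lipschitz. It vanishes at $x=4v/\|v\|$, $y=Wx$, a point of norm at most $13$. Thus A.1′ and (2) hold with $f^*=0$.

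A successful output has loss at most $\vartheta/2$, which forces $v^T\hat x>\|\hat x\|/2$. Let $e=\hat x/\|\hat x\|$, with $e=0$ if $\hat x=0$. Then
$$\mathbb E[v^Te]\ge0.89/2-\sqrt{0.11}>0.1.$$
Consequently the posterior mean $\bar v$ of $v$ satisfies
$$\mathbb E\|\bar v\|^2\ge0.01.\tag{13}$$

**Scores.** Assume exactly $N\ge1$ queries $\theta_t=(x_t,y_t)$, with replies $F_t$. Include the algorithm's random seed in the data. For each positive reply, the gamma likelihood is a bounded Lipschitz function of its mean on $[0,\infty)$.

By induction, the posterior of $(W,v)$ is a Gaussian density times a bounded Lipschitz function, and $f(\theta_t)>0$ almost surely. Indeed, if $x_t=0$ then $f(\theta_t)\ge\vartheta$, and otherwise $y_t=Wx_t$ has posterior probability zero. This justifies the integrations by parts below.

After $t$ queries, the gradients of the log posterior in $W$ and $v$ are $-nW+Z_t$ and $-nv+z_t$, where
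$$Z_t=\sum_{i\le t}\xi_i\nabla_W\log f(\theta_i),\qquad z_t=\sum_{i\le t}\xi_i\nabla_v\log f(\theta_i),\qquad\xi_i=\frac{F_i/f(\theta_i)-1}{\sigma^2}.$$
Given $W$, $v$, and the past, $\xi_i$ has mean zero and variance $\sigma^{-2}$.

**A normalizing matrix.** We use a potential of the kind familiar from online regression (Azoury and Warmuth, 2001). Put $B=\sigma^2(n-2)^2/4-1$ and $P_0=I$. For $x_t\ne0$, define
$$s_t^2=x_t^TP_{t-1}^{-1}x_t,\qquad p_t=\frac{P_{t-1}^{-1}x_t}{s_t},\qquad P_t=P_{t-1}+\frac{x_tx_t^T}{Bs_t^2}.$$
For $x_t=0$, put $s_t=0$, $p_t=0$, and $P_t=P_{t-1}$. These quantities are known before the $t$th reply. They satisfy
$$P_t^{-1}=P_{t-1}^{-1}-\frac{p_tp_t^T}{B+1},\qquad p_tp_t^T\preceq P_{t-1}^{-1}\preceq I,\qquad\log\det P_N\le\frac NB.$$

Let $r_t=y_t-Wx_t$ and $\mu_t=\mathbb E[s_t^2/\|r_t\|^2]$, reading the ratio as zero when $x_t=0$. We claim that
$$\sum_{t\le N}\mu_t\le CN.\tag{14}$$

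Condition on the first $t-1$ replies. For $\alpha>0$, the field $r\mapsto r/(\|r\|^2+\alpha)$ has divergence at least $(n-2)/(\|r\|^2+\alpha)$. Since $p_t^Tx_t=s_t$, integration by parts in $W$ gives
$$(n-2)s_t\,\mathbb E\frac1{\|r_t\|^2+\alpha}\le\mathbb E\frac{r_t^T(Z_{t-1}-nW)p_t}{\|r_t\|^2+\alpha},$$
where both expectations are under this posterior. Apply Cauchy–Schwarz, let $\alpha\downarrow0$, and average over the data. This yields the Hardy inequality
$$(n-2)^2\mu_t\le\mathbb E\|(Z_{t-1}-nW)p_t\|^2\le2\,\mathbb E\|Z_{t-1}p_t\|^2+Cn^2.\tag{15}$$

Set $U_t=\mathbb E\operatorname{tr}(Z_tP_t^{-1}Z_t^T)$. For $x_t\ne0$ we have $\nabla_W\log f(\theta_t)=-r_tx_t^T/(\|r_t\|f(\theta_t))$, and $f(\theta_t)\ge\|r_t\|$. For $x_t=0$ this gradient vanishes. The cross term in $U_t$ has mean zero, so
$$U_t\le U_{t-1}-\frac{\mathbb E\|Z_{t-1}p_t\|^2}{B+1}+\frac{\mu_t}{\sigma^2}\le U_{t-1}+\frac{C-\mu_t}{\sigma^2}.$$
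The last step uses (15) and the choice of $B$. All terms are finite by induction, since $\mathbb E\|Z_{t-1}p_t\|^2\le U_{t-1}$. Summing, with $U_0=0$ and $U_N\ge0$, proves (14).

**Information about the minimizer.** The vector $\nabla_v\log f(\theta_t)$ is $x_t$ times a scalar of magnitude at most $\vartheta/\|r_t\|$. The same expansion and (14) give
$$\mathbb E[z_N^TP_N^{-1}z_N]\le C\vartheta^2N/\sigma^2.$$

Put $X=200N/(Bn)$, and let $\Pi$ project onto the eigenvectors of $P_N$ with eigenvalue at most $e^X$. The determinant bound gives $\operatorname{rank}\Pi\ge0.995n$. Also
$$\mathbb E\|\Pi z_N\|^2\le Ce^X\vartheta^2N/\sigma^2.\tag{16}$$

Both $\Pi$ and $\bar v$ are functions of the data. Integrating by parts in $v$ and using (13),
$$\begin{aligned}0.995n&\le\mathbb E\big[(v-\bar v)^T\Pi(nv-z_N)\big]\\&\le n\,\mathbb E\|v-\bar v\|^2+\big(\mathbb E\|\Pi z_N\|^2\big)^{1/2}\\&\le0.99n+\big(\mathbb E\|\Pi z_N\|^2\big)^{1/2}.\end{aligned}$$
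Together with (16), this implies $Xe^X\ge c/(n\delta^2)$. Since $Xe^X\le e^{2X}-1$, we get $X\ge c\log(1+1/(n\delta^2))$. Finally, $N=XBn/200\ge c\sigma^2n^3X$, which proves the theorem. ∎
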